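# A LOGARITHMIC LAW FOR VARIABLE-GRID APPROXIMATIONS OF DRIFTLESS NONCONVEX DIFFERENTIAL INCLUSIONS WITH FREE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider free-time Bolza problems for inclusions $\dot x\in\{\sum u_iX_i(x)\mid u\in U\}$. The vector fields are smooth, their brackets of length at most $s$ span the state space ($s\ge3$), and $U$ is compact with the origin interior to its convex hull. The cost is locally Lipschitzian, the endpoint constraints do not involve the final time, and the relaxed problem has a solution. We ask how fast the optimal value is approached by trajectories that use $K$ constant controls on a variable grid and satisfy the constraints exactly. Correcting the endpoint by local controllability gives an order proportional to $1/s$. We prove that the critical order $\alpha_s$ for this class satisfies $\kappa\ln s<1/\alpha_s<\kappa\ln s+2$, where $\kappa=0.3733\ldots$. For finite control sets we find the critical order exactly when $3\le s\le7$ and for odd $s\le31$. The same logarithmic law governs the worst-case difference between the word metric of a nilpotent group and its relaxation.

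# 1. Introduction

Consider the Bolza problem $(P)$ with free final time: minimize

$$J[x,T]:=\varphi(x(0),x(T),T)+\int_0^T f(t,x(t),\dot x(t))\,dt \tag{1.1}$$

over $T>0$ and the trajectories of the differential inclusion

$$\dot x(t)\in F(x(t)),\qquad F(x):=\Big\{\sum_{i=1}^m u_iX_i(x)\ \Big|\ u\in U\Big\}, \tag{1.2}$$

that satisfy

$$(x(0),x(T))\in\Omega. \tag{1.3}$$

The compact set $U$ need not be convex and may be finite. We ask how much is lost when the control may change only $K-1$ times, at freely chosen instants, while (1.3) must still hold exactly.

Mordukhovich [16] studied free-time problems for general Lipschitzian nonconvex inclusions by an Euler scheme whose step is a decision variable. After perturbing the endpoint constraints, he proved convergence of the discrete values and solutions for problems that are stable under relaxation, and he derived necessary optimality conditions. Such conditions were later obtained without the stability assumption [11, 22], and the variable-step scheme has been carried over to other dynamics [7]. The convergence theorem in [16] gives no rate.

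Rates are known for the *endpoint error*. They are of first order for the Euler scheme [19] and for rounding of relaxed controls [18], and of higher order in special cases [13, 21]. Under calmness, a perturbation of the constraints lowers the value at most proportionally, so these estimates pass to optimal values. Without calmness they do not.

The basic class of problems that are stable under relaxation but need not be calm is the nonholonomic one. Here $0\in\operatorname{int}\operatorname{co}U$, and the brackets of the $X_i$ of length at most $s$ span the state space. An endpoint error $\varepsilon$ can then be removed in additional time $O(\varepsilon^{1/s})$; see [17]. Hölder estimates of this kind underlie the analysis of discrete minimal time problems in [6] and of regularized chattering in [5]. They turn an endpoint estimate of order $q$ into a value estimate of order $q/s$. For nonconvex $U$ one cannot have $q>2$ in general, because a function with $K$ linear pieces of slope $\pm1$ on $[0,1]$ satisfies $\int x^2dt\ge1/(12K^2)$; cf. [2]. Thus this argument cannot guarantee an order better than $2/s$.

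We show that the true dependence on $s$ is logarithmic. Let $\rho_*=5.3566\ldots$ be the root greater than 2 of $2\ln\rho=\rho-2$, and put

$$\kappa:=\max_{\rho>1}\frac{1-2/\rho}{\ln\rho}=\frac2{\rho_*}=0.3733\ldots. \tag{1.4}$$

Let $\alpha_s$ be the supremum of the orders valid for all smooth problems of the class above with locally Lipschitzian cost and a solvable relaxation. Our main result, Theorem 2.2, gives

$$\kappa\ln s<\frac1{\alpha_s}<\kappa\ln s+2\qquad(s\ge3). \tag{1.5}$$

For $s=100$, for instance, the guaranteed order exceeds $1/4$, while $2/s=1/50$. On the other hand, no positive order is valid for all $s$. We assume no calmness, no normality, and no regularity of the optimal control.

The approximation is built by inserting short corrective loops *along* the trajectory. By Carathéodory's theorem, a bounded number of well-placed loops cancels, to first order, all errors in brackets of length $k$ that arise on a given time interval. What remains is quadratic in these errors. Repeating this on nested grids leads to a recursion for the mesh sizes. A cascade of integrators and squares shows that the same recursion, restricted to odd bracket lengths, is unavoidable.

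The closest earlier results come from geometric group theory. For word metrics on nilpotent groups of class $s$, Breuillard and Le Donne [4] proved convergence to the continuous limit with exponent $2/(3s)$, and Gianella [10] obtained $1/s$. Stoll [20] showed that in class two the word length differs by a bounded amount from its version with real exponents. Bodart [3] disproved the conjectured extension to higher classes by an example in the Engel group. The case $s=3$ of our lower estimate is essentially his example. Successive elimination of brackets in a nilpotent model goes back to Lafferriere and Sussmann [15], and Kawski [12] used a polynomial cascade to force growing numbers of switchings. The new points here are the quadratic cancellation on nested grids and the matching lower estimate in every step.

Section 2 contains the hypotheses and the main theorem. Section 3 collects tools on signatures and steering. The approximating trajectories are constructed in Section 4, and the lower estimate is proved in Section 5. Section 6 treats finite difference schemes and word metrics. Section 7 describes the limits of the results.

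The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $K$, on the small parameter $\delta$, or on mesh sizes. We write $a_+:=\max\{a,0\}$, and $|I|$ is the length of an interval $I$.

# 2. Problem Formulation and Relaxation

Fix an integer $s\ge3$ and write $X(x)u:=\sum u_iX_i(x)$. We impose the following hypotheses on (1.1)–(1.3).

(H1) The set $U\subset\mathbf R^m$ is compact, and $0\in\operatorname{int}\operatorname{co}U$.

(H2) The fields $X_1,\dots,X_m$ are of class $C^\infty$ on $\mathbf R^n$. Together with their brackets of length at most $s$, they span $\mathbf R^n$ at every point.

(H3) The functions $\varphi$ and $f$ are locally Lipschitzian.

The set $\Omega\subset\mathbf R^{2n}$ is arbitrary.

A *relaxed process* $(\bar x,\mu,\bar T)$ consists of a time $\bar T>0$, a measurable family of probability measures $\mu_t$ on $U$, and a solution of

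$$\dot{\bar x}=X(\bar x)\bar u(t),\qquad \bar u(t):=\int_Uu\,d\mu_t(u),\qquad 0\le t\le\bar T.$$

Its cost $\hat J$ is given by (1.1) with the integrand $\int_Uf(t,\bar x,X(\bar x)u)\,d\mu_t(u)$. The *relaxed problem* $(R)$ is to minimize $\hat J$ subject to (1.3).

A *$K$-step trajectory* is a solution of $\dot x=X(x)u(t)$ whose control takes a constant value in $U$ on each interval of some grid $0=t_0\le\dots\le t_K=T$. Problem $(P_K)$ is $(P)$ restricted to such trajectories. Both the grid and $T$ are optimized, and (1.3) is not perturbed. Clearly,

$$\inf(R)\le\inf(P)\le\inf(P_K).$$

2.1. DEFINITION. The *critical order* $\alpha_s$ is the supremum of all $\alpha$ such that

$$\inf(P_K)-\inf(R)=O(K^{-\alpha})\quad\text{as }K\to\infty \tag{2.1}$$

for every problem, in any dimensions $n$ and $m$, that satisfies (H1)–(H3) and whose relaxation has an optimal solution. The number $\alpha_s^{\rm fin}\ge\alpha_s$ is defined in the same way with $U$ required to be finite.

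For $r\in\{2,3\}$ define a nondecreasing sequence by

$$\gamma_r(r):=\frac r{r-1},\qquad \gamma_r(w):=\max_{r\le k<w}\Big[\gamma_r(k)+\frac{(w-2k)_+}{w-1}\Big]\quad(w>r). \tag{2.2}$$

An *odd chain* is a sequence of odd integers $3=w_1<\dots<w_L$ with $w_j>2w_{j-1}$. Its *exponent* is

$$\gamma:=\frac32+\sum_{j=2}^L\theta_j,\qquad\theta_j:=\frac{w_j-2w_{j-1}}{w_j-1}. \tag{2.3}$$

Let $\gamma^\circ(s)$ be the largest exponent of an odd chain with $w_L\le s$.

2.2. THEOREM. *For every $s\ge3$ one has*

$$\gamma^\circ(s)\le\frac1{\alpha_s^{\rm fin}}\le\gamma_3(s),\qquad \gamma^\circ(s)\le\frac1{\alpha_s}\le\gamma_2(s). \tag{2.4}$$

*Consequently, both $\alpha_s$ and $\alpha_s^{\rm fin}$ satisfy (1.5). Moreover,*

$$\alpha_s^{\rm fin}=\frac23\quad\text{for }3\le s\le6,\qquad \alpha_s^{\rm fin}=\frac{2(s-1)}{5(s-3)}\quad\text{for odd }s,\ 7\le s\le31.$$

The upper bounds in (2.4) follow from Theorem 4.2, applied to an optimal relaxed process. The lower bounds follow from Theorem 5.1. The remaining assertions reduce to the following calculation.

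2.3. PROPOSITION. *One has $\gamma_2(s)\le2+\kappa\ln(s-1)$ and $\gamma^\circ(s)>\kappa\ln s$. If $s\le6$, or if $s\le31$ is odd, then*

$$\gamma^\circ(s)=\gamma_3(s)=\frac32+\frac{(s-6)_+}{s-1}. \tag{2.5}$$

*Proof.* For $2\le k<w$, (1.4) gives

$$\frac{(w-2k)_+}{w-1}\le\Big(1-2\,\frac{k-1}{w-1}\Big)_+\le\kappa\ln\frac{w-1}{k-1}.$$

The first inequality follows by induction.

For the second, let $w_j$ be the least odd integer not smaller than $\rho_*w_{j-1}$. Then $\theta_j\ge1-2/\rho_*=\kappa\ln\rho_*$. Also $w_j+1\le\rho_*(w_{j-1}+1)$, so $w_j+1\le4\rho_*^{j-1}$. We may therefore take $L-1=\lfloor\log_{\rho_*}((s+1)/4)\rfloor$, which yields

$$\gamma^\circ(s)\ge\tfrac32+\kappa\ln(s+1)-\kappa\ln(4\rho_*).$$

It remains to note that $\kappa\ln(4\rho_*)<1.15$.

Finally we check by induction that $\gamma_3(w)=3/2+(w-6)_+/(w-1)$ for $w\le32$. The choice $k=3$ in (2.2) gives this value. Choices with $k\le6$ or $2k\ge w$ give no more. For the remaining $k$ we need $(k-6)/(k-1)\le(2k-6)/(w-1)$, which holds because

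$$(2k-6)(k-1)-31(k-6)=2k^2-39k+192>0.$$

The chains $(3)$ and $(3,s)$ attain the value in (2.5), and $\gamma^\circ\le\gamma_3$ by (2.2). $\square$

# 3. Signatures and Local Steering

The material of this section is classical in substance; see [9, Chapters 7 and 10] for signatures and [1, Chapter 8] for attainable sets. We prove the forms needed for nonconvex and nonsymmetric $U$.

Fix $N\ge s$. Let $\mathcal A$ be the algebra of polynomials in noncommuting variables $e_1,\dots,e_m$ modulo terms of degree greater than $N$. The sum $|\cdot|$ of the absolute values of the coefficients is a submultiplicative norm. We identify $u\in\mathbf R^m$ with $\sum u_ie_i$. Let $V_w$ be the span of the commutators of length $w$, and put

$$G^k:=\exp(V_k\oplus\dots\oplus V_N),\qquad G:=G^1.$$

Then $G$ is the free nilpotent Lie group. Its normal subgroup $G^k$ consists of those $g\in G$ for which $g-1$ has no terms of degree less than $k$. The *dilation* $D_\rho$ is the automorphism of $\mathcal A$ that multiplies the component $g_w$ of degree $w$ by $\rho^w$. We set $\|g\|:=\max_{w\ge1}|g_w|^{1/w}$.

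The *signature* of a measurable control $v:[a,b]\to\operatorname{co}U$ is the value $S=S(b)$ of the solution to $\dot S=Sv$, $S(a)=1$. It belongs to $G$, is multiplicative under concatenation, and satisfies $|D_{1/(b-a)}S|\le C$.

Define a linear map $E_x:\mathcal A\to\mathbf R^n$ by $E_x1:=x$ and $E_x(e_{i_1}\cdots e_{i_w}):=(X_{i_1}\cdots X_{i_w}\mathrm{id})(x)$. It sends each commutator to the value at $x$ of the corresponding bracket. Repeated integration gives the Chen–Fliess estimate

$$|x(b)-E_{x(a)}S|\le C(b-a)^{N+1} \tag{3.1}$$

for solutions of $\dot x=X(x)v$ that stay in a fixed compact set.

A *word* is a finite sequence of *letters* $\xi_1,\dots,\xi_l$, and its *value* is $\exp\xi_1\cdots\exp\xi_l$. Letters are of two kinds.

- A *real letter* is $\tau u$ with a specified control $u\in U$ and *duration* $\tau\ge0$.
- A *virtual letter of weight $w\ge2$* is an element of $V_w$.

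A word of real letters is a step control, and its value is the signature of that control. Virtual letters record errors that have not yet been corrected. The *mass* $M_w$ of a word is the sum of the norms of its virtual letters of weight $w$.

3.1. LEMMA. *Let $g\in G^k$, $H>0$, and $|D_{1/H}g-1|\le\varepsilon\le A$. Then $g=\exp\xi_k\cdots\exp\xi_N$ with $\xi_w\in V_w$ and $|\xi_w|\le C\varepsilon H^w$, where $C$ depends only on $A$ and $N$.*

*Proof.* By dilation we may take $H=1$. The component $\xi_k:=g_k$ belongs to $V_k$. The element $\exp(-\xi_k)g$ lies in $G^{k+1}$ and differs from 1 by at most $C\varepsilon$. Repeat the argument. $\square$

3.2. LEMMA. *Assume (H1).*

(i) *Every $g\in G$ is the value of a word of at most $C$ real letters with total duration at most $C\|g\|$.*

(ii) *Assume also (H2). If $x$ belongs to a fixed compact set and $|y-x|$ is small enough, then a word of at most $C$ real letters with total duration at most $C|y-x|^{1/s}$ steers $x$ exactly to $y$.*

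*Proof.* The values of real words form a semigroup $\Sigma\subset G$. Since $U$ generates the Lie algebra of $G$, Krener's theorem [14] provides a real word with positive durations at which the map from durations to values is a submersion. In particular, $\Sigma$ has interior points.

By (H1) and the product formula for exponentials, the closure of $\Sigma$ contains $\exp\mathbf R^m$, which generates $G$. Thus $\Sigma$ is dense. For every $g$, the set $g\Sigma^{-1}$ has interior points and so meets $\Sigma$. Hence $\Sigma=G$.

Append to Krener's word a real word with the inverse value. The implicit function theorem gives fixed controls $u^1,\dots,u^l$, a compact neighborhood $W$ of 1 in $G$, and continuous functions $\tau_i\ge0$ on $W$ such that the word $(\tau_i(g)u^i)_i$ has value $g$. Multiplying all durations by $\rho$ changes the value to $D_\rho g$. This proves (i).

For (ii), it suffices to treat $x$ near a given point. Choose commutators $B_i\in V_{d_i}$, $d_i\le s$, such that $E_xB_1,\dots,E_xB_n$ is a basis there. For $0<\rho\le1$ and $z$ in a small fixed ball of $\mathbf R^n$, the element $g:=\exp(\sum\rho^{s-d_i}z_iB_i)$ lies in $W$. The word $(\rho\tau_i(g)u^i)_i$ has value $\exp(\rho^s\sum z_iB_i)$. By (3.1), it steers $x$ to

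$$x+\rho^s\sum z_iE_xB_i+O(\rho^{s+1}).$$

This point depends continuously on $z$. By Brouwer's theorem, for small $\rho$ these points cover the ball of radius $c\rho^s$ about $x$. $\square$

The next lemma is the initial rounding step. For finite $U$ it is a version of Stoll's observation [20] that a bounded number of pieces suffices in class two.

3.3. LEMMA. *Assume (H1). Let $r=2$, or let $r=3$ and $U$ be finite. Let $\mu_t$ be a relaxed control on an interval $I$ of length $h$, and let $\ell:U\to\mathbf R^2$ be continuous. Then the signature of $\bar u$ on $I$ is the value of a word consisting of at most $C$ real letters $\tau_ju^j$ with*

$$\sum\tau_j=h,\qquad\sum\tau_j\ell(u^j)=\int_I\int_U\ell\,d\mu_t\,dt, \tag{3.2}$$

*followed by virtual letters of weights $w\ge r$ with $M_w\le Ch^w$. The constant does not depend on $\mu$ or $\ell$.*

*Proof.* By Lemma 3.1, it suffices to find a real word that satisfies (3.2) and agrees with the signature in degrees less than $r$. For $r=2$, apply Carathéodory's theorem to the mean of $(u,\ell(u))$.

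Let $r=3$. For $u\in U$ consider the measure $d\nu_u:=\mu_t(\{u\})\,dt$ on $I$. The components of degrees one and two of the signature are

$$\sum_u\nu_u(I)\,u,\qquad \frac12\sum_u\nu_u(I)^2u^2+\sum_{u\ne v}A_{uv}\,uv,\quad\text{where } A_{uv}:=\int_I\nu_v((t,\infty))\,d\nu_u(t).$$

We replace the measures $\nu_u$, one at a time, by atomic ones. The mean of a bounded random vector lies in the convex hull of any set that contains the vector almost surely. Hence Carathéodory's theorem replaces $\nu_u$ by a measure with at most $\operatorname{card}U$ atoms, the same total mass, and the same numbers $A_{uv}$, $v\ne u$. Since the old $\nu_u$ is nonatomic, the new atoms can be chosen different from all atoms chosen earlier. The numbers $A_{vu}=\nu_u(I)\nu_v(I)-A_{uv}$ are then preserved too.

Finally list all atoms in increasing order, and read an atom of $\nu_u$ with mass $\tau$ as the letter $\tau u$. This word has the required components and satisfies (3.2). $\square$

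# 4. Approximations with Exact Endpoints

The following lemma removes all virtual letters of the lowest weight. Its essential feature is the square in (4.2): errors of relative size $\delta^k$ are exchanged for errors of relative size $\delta^{2k}$ in *all* higher weights.

4.1. LEMMA. *Assume (H1). Let $2\le k\le N$, $H>0$, and $0<\delta\le1$. Consider a word whose real letters have total duration at most $AH$ and whose virtual letters have weights at least $k$, with*

$$M_k\le A\delta^kH^k,\qquad M_w\le AH^w\quad(w>k). \tag{4.1}$$

*Without changing the value of the word, one can delete all letters of weight $k$, insert at most $C$ real letters of total duration at most $C\delta H$, and append virtual letters $\zeta_w\in V_w$, $k<w\le N$, with*

$$|\zeta_w|\le C\delta^{2k}H^w. \tag{4.2}$$

*All other letters are kept in their order. The constant depends only on $A$, $N$, and $U$.*

*Proof.* By dilation we may take $H=1$. Let $\xi_1,\dots,\xi_l$ be the letters of weight $k$. Write the value of the word as

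$$a_0\exp(\xi_1)a_1\cdots\exp(\xi_l)a_l=Pa,$$

where the $a_i$ are the values of the intervening subwords and

$$a:=a_0\cdots a_l,\qquad P:=\exp\eta_1\cdots\exp\eta_l,\qquad \eta_i:=(a_0\cdots a_{i-1})\,\xi_i\,(a_0\cdots a_{i-1})^{-1}.$$

The sum of the norms of all letters is bounded. Hence the products $a_0\cdots a_i$ and their inverses are bounded, independently of the number of letters. Thus $|\eta_i|\le C|\xi_i|$, and $\eta_i$ has no terms of degree less than $k$.

Apply Carathéodory's theorem for cones to the vectors $(\eta_i,|\xi_i|)$. It gives numbers $\lambda_i\ge0$, at most $\dim\mathcal A+1$ of them nonzero, such that

$$\sum\lambda_i\eta_i=\sum\eta_i,\qquad\sum\lambda_i|\xi_i|=\sum|\xi_i|\le A\delta^k. \tag{4.3}$$

Replace each $\xi_i$ by $\lambda_i\xi_i$. The value becomes $P'a$, where $P':=\exp(\lambda_1\eta_1)\cdots\exp(\lambda_l\eta_l)$.

By (4.3), both $P$ and $P'$ equal $1+\sum\eta_i$ plus terms containing at least two factors $\eta_i$. These terms have degree at least $2k$ and total norm $O(\delta^{2k})$. Therefore the remainder

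$$\varrho:=(P'a)^{-1}Pa=1+(P'a)^{-1}(P-P')a \tag{4.4}$$

belongs to $G^{k+1}$ and satisfies $|\varrho-1|\le C\delta^{2k}$. Factor it by Lemma 3.1 and append the resulting letters. This restores the original value and gives (4.2).

Finally, $\|\exp(\lambda_i\xi_i)\|\le C\delta$ by (4.3). Lemma 3.2(i) replaces each of the boundedly many nonzero letters $\lambda_i\xi_i$ by a real word with the same value and duration at most $C\delta$. $\square$

4.2. THEOREM. *Assume (H1)–(H3). Let $r=2$, or let $r=3$ and $U$ be finite, and let $0<\alpha<1/\gamma_r(s)$. For every relaxed process $(\bar x,\mu,\bar T)$ there is a constant $C$ such that, for all large $K$, some $K$-step trajectory $x_K$ on $[0,T_K]$ satisfies*

$$x_K(0)=\bar x(0),\qquad x_K(T_K)=\bar x(\bar T),\qquad 0\le T_K-\bar T\le CK^{-\alpha}, \tag{4.5}$$

$$\max_{0\le t\le T_K}|x_K(t)-\bar x(\min\{t,\bar T\})|+|J[x_K,T_K]-\hat J|\le CK^{-\alpha}. \tag{4.6}$$

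*If the $\mu_t$ are Dirac measures, then also $\dot x_K\to\dot{\bar x}$ strongly in $L^2[0,\bar T]$.*

*Proof.* Multiply the $X_i$ by a compactly supported cutoff function equal to one near the curve $\bar x$. This is harmless, since the constructed trajectory will stay where the cutoff equals one.

*Step 1: the grids.* Write $\gamma=\gamma_r$ and $1/\alpha=\gamma(s)+\eta$ with $\eta>0$. Choose $N\ge s$ so that

$$\eta(N+1-s)\ge s. \tag{4.7}$$

Let $\delta>0$ be small. For $a\ge0$, denote by $\langle a\rangle$ the largest number of the form $2^{-i}\bar T$, with $i$ an integer, that does not exceed $\delta^a\bar T$. Put

$$h:=\langle\eta+\gamma(s)\rangle,\qquad H_k:=\langle\eta+\gamma(s)-\gamma(k)\rangle\quad(r\le k\le s).$$

The uniform grids on $[0,\bar T]$ with steps $h\le H_r\le\dots\le H_s$ are nested. We have $h/H_w\le2\delta^{\gamma(w)}$ and $H_k/H_w\le2\delta^{\gamma(w)-\gamma(k)}$. Since $\gamma(w)\ge w/(w-1)$, the recursion (2.2) gives

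$$h^{w-1}+\delta^{2k}H_k^{w-1}\le C\delta^wH_w^{w-1}\qquad(r\le k\le w\le s). \tag{4.8}$$

*Step 2: rounding.* On each cell $I$ of length $h$, with left endpoint $t_I$, apply Lemma 3.3 with

$$\ell(u):=\big(f(t_I,\bar x(t_I),X(\bar x(t_I))u),\ |X(\bar x(t_I))u|^2\big).$$

Call the resulting real letters *basic*. They will never be changed or reordered.

*Step 3: elimination.* We perform stages $k=r,\dots,s$ in this order. At stage $k$ we concatenate the words already assigned to the subcells of each cell of length $H_k$ and apply Lemma 4.1 with $H=H_k$. The word of each cell always has the signature of $\bar u$ on that cell as its value.

Let us verify the hypotheses of the lemma by induction on $k$. Before stage $k$, no virtual letters of weight less than $k$ remain. The real letters in a cell of length $H_k$ have total duration at most $(1+C\delta)H_k$. A virtual letter of weight $w\ge k$ was created either in Step 2 or at a stage $j<k$, and it has not been changed since. Counting subcells, we obtain

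$$M_w\le CH_k\Big[h^{w-1}+\sum_{r\le j<k}\delta^{2j}H_j^{w-1}\Big]. \tag{4.9}$$

Hence $M_w\le CH_k^w$ for all $w\ge k$. For $w=k$, (4.8) gives $M_k\le C\delta^kH_k^k$. This is (4.1). The number of stages is fixed, so all constants are independent of $\delta$.

*Step 4: exact endpoints.* Put $H:=H_s$. After stage $s$, the virtual letters in a cell of length $H$ have weights $w>s$. The same count as in (4.9), followed by (4.8), bounds their total norm by

$$CH\Big[h^{s-1}+\sum_{j=r}^s\delta^{2j}H_j^{s-1}\Big]\le C(\delta H)^s.$$

Here we used that all mesh sizes are at most $\bar T$. Delete these letters. The value of the word changes by $O((\delta H)^s)$.

Apply the remaining real word starting from the position of $\bar x$ at the left end of the cell. By (3.1) and (4.7), it misses the position of $\bar x$ at the right end by at most

$$C(\delta H)^s+CH^{N+1}\le C(\delta H)^s.$$

Lemma 3.2(ii) removes this discrepancy with at most $C$ further letters of total duration at most $C\delta H$.

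Concatenation over all cells gives a trajectory $x$ from $\bar x(0)$ to $\bar x(\bar T)$. Its basic letters have total duration $\bar T$, and its other letters have total duration at most $C\delta$. The number of letters is at most $C\bar T/h\le C_1\delta^{-1/\alpha}$. Choosing $\delta:=(C_1/K)^\alpha$ and $x_K:=x$, we obtain (4.5).

*Step 5: the state and the cost.* Let $x^0$ be the trajectory from $\bar x(0)$ generated by the basic letters alone. On each cell of length $h$, its control has the same integral as $\bar u$. The local error is therefore $O(h^2)$, and $|x^0-\bar x|\le Ch\le C\delta$ on $[0,\bar T]$.

Let $\vartheta(t)$ be the time that $x$ has spent on basic letters up to the instant $t$. Then $0\le t-\vartheta(t)\le C\delta$, and Gronwall's inequality gives $|x(t)-x^0(\vartheta(t))|\le C\delta$. This proves the state estimate in (4.6).

Along the basic letters of a cell $I$, the pair $(f(t,x,\dot x),|\dot x|^2)$ differs from $\ell(u)$ by $O(\delta)$. The other letters contribute $O(\delta)$ to its integral. Hence (3.2) and (H3) give the cost estimate in (4.6).

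If the $\mu_t$ are Dirac measures, the second component of $\ell$ gives $\int_0^{\bar T}|\dot x_K|^2dt\to\int_0^{\bar T}|\dot{\bar x}|^2dt$. The velocities are bounded and converge weakly by (4.6). They therefore converge strongly. $\square$

# 5. Lower Estimates

Fix an odd chain $3=w_1<\dots<w_L$ with exponent $\gamma$. Put $w_0:=1$ and

$$a_j:=\frac{w_j-1}2-w_{j-1}\ge0\qquad(j=1,\dots,L).$$

Form a sequence $p_0,\dots,p_{n-3}$ by writing, for $j=1,\dots,L$ in turn, $a_j$ ones followed by a two. Consider in $\mathbf R^n$ the system

$$\dot\sigma=u_1,\qquad\dot q_0=u_2,\qquad\dot q_{i+1}=u_1q_i^{p_i}\quad(0\le i\le n-3),\qquad u\in U:=\{-1,1\}^2. \tag{5.1}$$

Assign weight one to $\sigma$ and weight $d_i$ to $q_i$, where $d_0:=1$ and $d_{i+1}:=p_id_i+1$. The system is invariant under the corresponding dilations of the state together with the dilation of time.

Let $z_j$ be the coordinate $q_i$ of weight $w_j$, and for $j\ge1$ let $y_j$ be the preceding coordinate. Thus

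$$\dot z_j=u_1y_j^2,$$

and $y_j$ is obtained from $z_{j-1}$ by $a_j$ integrations with respect to $\sigma$. In particular, $y_1=q_0$.

5.1. THEOREM. *System (5.1) satisfies (H1) and (H2) for every $s\ge w_L$. For the problem of steering the origin to the point $\sigma=1$, $q=0$ in minimal time, the relaxed minimum equals one, and*

$$\inf(P_K)\ge1+cK^{-1/\gamma}\qquad\text{for all }K\ge1.$$

We need two lemmas about an arbitrary trajectory of (5.1). For a time interval $I$, let $b(I)$ be the measure of the set of $t\in I$ at which $u_1(t)=-1$. The first lemma says that a little backward motion can undo only a little.

5.2. LEMMA. *Put $\varepsilon:=32^{-n}$. If $|I|\ge\lambda>0$ and $b(I)\le\varepsilon\lambda$, then for every $i$ and for $p\in\{1,2\}$,*

$$\int_Iu_1|q_i|^p\,dt\ge\frac12\int_I|q_i|^p\,dt-2b(I)\lambda^{pd_i}. \tag{5.2}$$

*Proof.* Both sides are additive in $I$, so we may assume $\lambda\le|I|\le2\lambda$. By dilation we may take $\lambda=1$. Put $R_i:=\max\{1,\max_I|q_i|\}$ and $l_i:=32^{-i}/2$. Note that $\varepsilon\le l_i/16$.

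We show by induction that $q_i$ is Lipschitzian on $I$ with constant $32^iR_i$. This is clear for $i=0$. Suppose it holds for $i$ and that $R_i>1$. Then there is a subinterval $I'$ of length $l_i$ on which $|q_i|\ge R_i/2$. Consequently,

$$\int_{I'}|q_i|^p\,dt\ge\frac{l_iR_i^p}4,\qquad 2b(I)R_i^p\le\frac{l_iR_i^p}8\qquad(p=1,2). \tag{5.3}$$

Since $q_i$ has constant sign on $I'$, the increment of $q_{i+1}$ on $I'$ has absolute value at least $l_iR_i^{p_i}/8$. Hence $R_i^{p_i}\le32^{i+1}R_{i+1}$. This inequality is trivial if $R_i=1$. As $|\dot q_{i+1}|\le R_i^{p_i}$, the induction is complete.

The left side of (5.2) is at least $\int_I|q_i|^pdt-2b(I)R_i^p$. This proves (5.2) when $R_i=1$. When $R_i>1$, the subtracted term is at most half of the integral by (5.3). $\square$

The second lemma passes from one level of the cascade to the level below.

5.3. LEMMA. *Let $2\le j\le L$, $k:=w_{j-1}$, and $w:=w_j$. For every $A\ge1$ there are $A'$ and $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and an interval $I$ of length $H$ satisfies*

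$$b(I)\le A\delta H,\qquad\int_Iy_j^2\,dt\le A\delta^{2k}H^w, \tag{5.4}$$

*then $|z_{j-1}|\le A'(\delta H)^k$ on the middle third of $I$.*

*Proof.* Put $\lambda:=A\delta H/\varepsilon$. Lemma 5.2 applies to every subinterval of $I$ of length at least $\lambda$, and $\lambda/H$ is as small as we wish if $\delta_0$ is small. Applied to $y_{j-1}^2$, it gives

$$z_{j-1}(t')-z_{j-1}(t)\ge-\lambda^k\qquad\text{for }t,t'\in I,\quad t'-t\ge\lambda. \tag{5.5}$$

Let $Z$ be the value of $|z_{j-1}|$ at a point of the middle third. We may assume $Z\ge2\lambda^k$, since otherwise the conclusion holds. By (5.5), either $z_{j-1}\ge Z/2$ on the last quarter of $I$, or $z_{j-1}\le-Z/2$ on the first quarter.

Let $v_0=z_{j-1},v_1,\dots,v_{a_j}=y_j$ be the successive coordinates, so that $\dot v_{i+1}=u_1v_i$ and $v_i$ has weight $k+i$. We claim that for each $i\le a_j$,

$$|v_i|\ge c_iZH^i\quad\text{on some interval }I_i\subset I\text{ of length }4^{-i-1}H, \tag{5.6}$$

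where $c_i>0$ depends only on $i$. We have just proved this for $i=0$.

Suppose (5.6) holds for some $i<a_j$, say with $v_i>0$ on $I_i$; the other sign is symmetric. By (5.2), the increment of $v_{i+1}$ on any subinterval $I'\subset I_i$ with $|I'|\ge|I_i|/4$ is at least

$$\tfrac12c_iZH^i|I'|-\lambda^{k+i+1}\ge\tfrac14c_iZH^i|I'|.$$

The last inequality uses $Z\ge2\lambda^k$ and the smallness of $\lambda/H$. If $v_{i+1}\ge0$ at the midpoint of $I_i$, take the last quarter of $I_i$ as $I_{i+1}$. Otherwise take the first quarter. This proves (5.6) for $i+1$.

For $i=a_j$ we obtain $\int_Iy_j^2dt\ge cZ^2H^{2a_j+1}$. Since $w=2k+2a_j+1$, comparison with (5.4) gives $Z\le C(\delta H)^k$. $\square$

*Proof of Theorem 5.1.* Hypothesis (H1) is clear. The two vector fields are

$$X_1=\partial_\sigma+\sum q_i^{p_i}\partial_{q_{i+1}},\qquad X_2=\partial_{q_0}.$$

By homogeneity, their brackets of length greater than $w_L$ vanish. The field $(\operatorname{ad}X_1)^iX_2$ involves only $\partial_{q_0},\dots,\partial_{q_i}$, and its last coefficient is $\pm\prod_{l<i}p_lq_l^{p_l-1}$. Thus the Lie algebra has full rank wherever all $q_l$ are positive.

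The flow of $X_1+X_2$ carries the origin to such a point. This flow preserves the finite-dimensional Lie algebra and hence its rank. So the rank is full at the origin, then near it, and by dilation everywhere. This proves (H2).

Every feasible process has $T\ge1$, and the relaxed control with mean $(1,0)$ attains $T=1$. A feasible $K$-step trajectory has $T=1+2\delta$, where $\delta:=b([0,T])$. We have $\delta>0$, since otherwise $z_1(T)=\int q_0^2dt>0$. It suffices to prove that $K\ge c\delta^{-\gamma}$ when $\delta$ is small.

Let $\nu(I)$ be the number of grid points in the interior of $I$. Call an interval $I$ of length $H$ *$j$-good with constant $A$* if

$$b(I)\le A\delta H,\qquad\nu(I)\le AKH,\qquad\Big|\int_Iu_1y_j^2\,dt\Big|\le A(\delta H)^{w_j}.$$

The interval $[0,T]$ is $L$-good with constant one, because $z_L(0)=z_L(T)=0$. On a $j$-good interval, Lemma 5.2 with $\lambda=A\delta H/\varepsilon$ gives

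$$\int_Iy_j^2\,dt\le C(\delta H)^{w_j}. \tag{5.7}$$

Let $j\ge2$, and write $w=w_j$ and $k=w_{j-1}$. Divide $I$ into $\lceil\delta^{-\theta_j}\rceil$ equal parts. Their length $H'$ lies between $\delta^{\theta_j}H/2$ and $\delta^{\theta_j}H$. On at least one part $I'$, each of the three quantities $b$, $\nu$, and $\int y_j^2dt$ is at most four times its average over the parts. By (5.7) and the definition of $\theta_j$,

$$b(I')\le4A\delta H',\qquad\nu(I')\le4AKH',\qquad\int_{I'}y_j^2\,dt\le C\delta^wH^{w-1}H'\le C\delta^{2k}(H')^w.$$

Lemma 5.3 shows that the middle third of $I'$ is $(j-1)$-good, with a constant that depends only on $A$ and the chain.

After $L-1$ such steps we reach a 1-good interval $I$ of length $H\le C\delta^{\gamma-3/2}$. On $I$, the function $q_0=y_1$ has at most $\nu(I)+1$ linear pieces of slope $\pm1$. A piece of length $l$ contributes at least $l^3/12$ to $\int q_0^2dt$. Convexity and (5.7) give

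$$\frac{H^3}{12(\nu(I)+1)^2}\le\int_Iq_0^2\,dt\le C\delta^3H^3.$$

For small $\delta$, it follows that $c\delta^{-3/2}\le\nu(I)\le CKH\le CK\delta^{\gamma-3/2}$. Thus $K\ge c\delta^{-\gamma}$. $\square$

This completes the proof of Theorem 2.2.

# 6. Finite Difference Schemes and Uniform Grids

The exact flows in $(P_K)$ may be replaced by a difference scheme of sufficiently high order. We state this for the minimal time problem. Let $\Psi(h,x,u)$ differ from the time-$h$ flow of $X(\cdot)u$ by $O(h^{s+1})$, uniformly in $x\in\mathbf R^n$ and $u\in U$. An explicit Runge–Kutta method of order $s$ has this property under the assumptions below.

6.1. COROLLARY. *Assume (H1) and (H2), let the $X_i$ and all their derivatives be bounded, and let $\alpha$ be as in Theorem 4.2. Let $\bar T$ be the infimum of the transfer times between two distinct points $y_0$ and $y_1$, and fix $c_1>2\bar T$. Denote by $T^K$ the infimum of $\sum_{j<K}h_j$ subject to*

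$$x_0=y_0,\quad x_{j+1}=\Psi(h_j,x_j,u_j),\quad u_j\in U,\quad0\le h_j\le c_1/K,\quad|x_K-y_1|\le c_2K^{-s}.$$

*If $c_2$ is fixed and large enough, then for all large $K$,*

$$\bar T-CK^{-1}\le T^K\le\bar T+CK^{-\alpha}.$$

*Proof.* The relaxed minimal time is finite by Lemma 3.2(ii) and attained by compactness. It equals $\bar T$ by Theorem 4.2. For large $c_2$, the discrete and exact trajectories with the same admissible steps and controls end within $c_2K^{-s}$ of each other.

For the upper bound, take the $\lfloor K/2\rfloor$-step trajectory from Theorem 4.2. Since $c_1>2\bar T$, its grid can be refined to $K$ steps of length at most $c_1/K$, with zero steps allowed.

Conversely, a feasible discrete trajectory yields an exact one that ends within $2c_2K^{-s}$ of $y_1$. By Lemma 3.2(ii), the latter can be continued to $y_1$ in time $O(1/K)$. $\square$

We next consider uniform grids for left-invariant systems on nilpotent groups. Let $\Gamma$ be a torsion-free nilpotent group with a finite list of generators, regarded as a lattice in its real Malcev completion. Let $|g|_\Gamma$ be the word length. Let $|g|_{\mathbf R}$ be *Stoll's length*, the infimum of $\sum|\tau_i|$ over all representations of $g$ as a product of real powers $\tau_i$ of the generators. These are the minimal transfer times for the same nonconvex inclusion, on the unit grid and on variable grids respectively.

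6.2. THEOREM. *Let $s\ge3$.*

(i) *If $\Gamma$ is finitely generated, torsion-free, and nilpotent of class at most $s$, then for every finite list of generators there is $C$ such that*

$$0\le|g|_\Gamma-|g|_{\mathbf R}\le C(1+|g|_{\mathbf R})^{1-1/(\gamma_2(s)+1)}\qquad(g\in\Gamma).$$

(ii) *In the free nilpotent group of class $s$ with two standard generators, there are elements of arbitrarily large length with*

$$|g|_\Gamma-|g|_{\mathbf R}\ge c\,|g|_{\mathbf R}^{\,1-1/\gamma^\circ(s)}.$$

*Thus the worst-case growth exponent of the difference in class $s$ is $1-1/(\kappa\ln s+O(1))$.*

*Proof.* Take $N=s$ and $U=\{\pm e_1,\dots,\pm e_m\}$, where $m$ is the number of generators. The elements $\exp e_i$ generate the free nilpotent group $\Lambda\subset G$. We use the following standard facts [8, Chapter 5].

- The group $\Lambda\cap G^k$ is a cocompact lattice in $G^k$, and its components of degree $k$ form a lattice in $V_k$.
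- Every element of $G$ with rational coefficients has a positive power in $\Lambda$.
- The natural map $\Lambda\to\Gamma$ extends to a continuous homomorphism $\pi$ from $G$ onto the completion of $\Gamma$.

Also, $|g|_\Lambda\le C(1+\|g\|)$ on $\Lambda$, by Lemma 3.2(i) and the Švarc–Milnor lemma.

(i) Represent $g$ by a step control of duration $T\le|g|_{\mathbf R}+1$, and let $S(t)$ be its signature on $[0,t]$. We may assume that $T$ is large. Use the grids from the proof of Theorem 4.2 with

$$\bar T=T,\qquad r=2,\qquad\eta=0,\qquad\delta=T^{-1/(\gamma_2(s)+1)}.$$

Then $h$ is comparable to $1/\delta$, every $H_k$ is at least $c\delta^{-2}$, and $H_s=T$.

At each node $t$ of the finest grid choose $\Lambda_t\in\Lambda$ with $S(t)^{-1}\Lambda_t$ in a fixed compact set, taking $\Lambda_0=1$. The element $\pi(\Lambda_T)^{-1}g$ belongs to a fixed finite subset of $\Gamma$. So it suffices to show that $|\Lambda_T|_\Lambda\le T+C\delta T$.

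The component of degree one of $\Lambda_t^{-1}\Lambda_{t+h}$ is an integer vector of norm at most $h+C$. By Lemma 3.1, this increment is the value of a word of at most $h+C$ real letters of unit duration, followed by virtual letters with $M_w\le Ch^w$. Over all cells, this uses at most $T+C\delta T$ real letters.

We now repeat Step 3, keeping all real letters of unit duration. The only change is at the end of the proof of Lemma 4.1, which we describe in the original scale. For each nonzero $\lambda_i$, choose a bounded $\beta_i\in G^k$ with $\exp(\lambda_i\xi_i)\beta_i\in\Lambda$. Replace $\lambda_i\xi_i$ by a shortest word for this lattice element. Its length is $O(\delta H)$.

Since $|D_{1/H}\beta_i-1|\le CH^{-k}\le C\delta^{2k}$, the new remainder $\varrho\in G^k$ still satisfies $|D_{1/H}\varrho-1|\le C\delta^{2k}$. Its component of degree $k$ is $-\sum(\beta_i)_k$, which is bounded. The value of the whole cell and the values of its real letters belong to $\Lambda$, while the remaining virtual letters have weights greater than $k$. Hence $\varrho\in(\Lambda\cap G^k)G^{k+1}$.

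It follows that $\varrho=\beta\varrho'$, where $\beta$ belongs to a fixed finite subset of $\Lambda\cap G^k$ and $\varrho'\in G^{k+1}$ satisfies the same estimate as $\varrho$. Append a bounded word for $\beta$ and the virtual letters given by Lemma 3.1 for $\varrho'$. These letters obey (4.2), so (4.9) remains valid.

After stage $s$ no virtual letters remain, because $N=s$. The total number of added real letters is $O(\delta T)$. This proves (i).

(ii) Let $m=2$ and $g_l:=\exp(l(e_1+e_2)/2)$. This element belongs to $\Lambda$ for all multiples $l$ of some positive integer. Its component of degree one gives $|g_l|_{\mathbf R}\ge l$. The product formula and Lemma 3.2(i) give the opposite inequality.

Take system (5.1) for a chain with $w_L\le s$ and exponent $\gamma^\circ(s)$. Let $e_1$ and $e_2$ act as $X_1+X_2$ and $X_1-X_2$. By homogeneity, the expansion (3.1) has no remainder for this system. A word of length $K:=|g_l|_\Lambda$ representing $g_l$, with all durations changed to $1/l$, is therefore a feasible $K$-step trajectory of duration $K/l$. Theorem 5.1 yields $K/l-1\ge cK^{-1/\gamma^\circ(s)}$. Since $K\le Cl$ by (i), this proves (ii).

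The last assertion follows from Proposition 2.3. $\square$

# 7. Concluding Remarks

7.1. *Remark.* Freedom of the final time is essential. If $T=1$ is prescribed in the problem of Theorem 5.1, the relaxed problem is feasible, but no original trajectory is. Hypothesis (H1) is essential as well: if $u_1=1$ is imposed in (5.1), the same gap appears with free time. Our results do not cover general systems with drift or the merely Lipschitzian inclusions of [16].

7.2. *Remark.* Suppose each switching is charged a cost $\varepsilon$, and let the relaxed problem have a solution. Taking $K$ of order $\varepsilon^{-1/(1+\alpha)}$ in Theorem 4.2 shows that the optimal value increases by $O(\varepsilon^{\alpha/(1+\alpha)})$. The same bound holds for a penalty equal to $\varepsilon$ times the total variation of the control. For (5.1), Theorem 5.1 gives an increase of at least $c\varepsilon^{1/(1+\gamma)}$ in both cases. So the worst-case exponent of these regularizations is also $1/(\kappa\ln s+O(1))$. The rate in [5, Theorem 2] applies to more general dynamics, but it requires assumptions on the switching structure of an optimal control. None are needed here.

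7.3. *Remark.* We have not determined the critical orders exactly for every $s$. For finite $U$, the two bounds in (2.4) differ only because squares produce odd weights, whereas (2.2) allows all weights. The first undecided case is

$$\frac53\le\frac1{\alpha_8^{\rm fin}}\le\frac{25}{14}.$$

We also leave open whether $\alpha_s=\alpha_s^{\rm fin}$ and whether (2.1) holds at the critical order itself.
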